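\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}

\title{Concerning Cross Normalization:\\ Almost Every Positive Square Matrix\\ Converges to a Permutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross normalization divides every entry of a matrix by the sum of the entries in its row and column, the entry itself being counted once. Guigues observed in 2020 that its iterates appear to converge to a permutation matrix, whereas those of Sinkhorn and Knopp converge to a doubly stochastic one. We prove this for an open set of full measure of positive square matrices. No activation function, annealing or regularization is needed.

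The result follows from a theorem on arbitrary graphs. From almost every positive start, graph normalization without activation converges geometrically. Its limit is supported on pairwise non-adjacent cliques and satisfies strict complementarity. This holds for every graph and every positive bias on the nodes, however degenerate the underlying quadratic program is. The main difficulty is to rule out fixed points which have no unstable eigenvalue, and to which the usual saddle avoidance theorems do not apply.

We characterize the supports that are reached with positive probability. The matrix theorem survives one zero in each row and column, and can fail with two zeros in a row. The permutation found is not always an optimal assignment.
\end{abstract}

\section{Introduction}

The assignment problem asks for a permutation matrix of maximum total weight. It is a special case of the maximum weight independent set problem (MWIS): the nodes are the positions of a matrix, and two positions conflict when they share a row or a column. Learning systems which contain such a problem need a differentiable way of producing feasible solutions.

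The standard tool is the algorithm of Sinkhorn and Knopp \cite{SK}, which normalizes rows and columns in turn. Its limit on a positive matrix is doubly stochastic and positive. To obtain a permutation one lowers a temperature \cite{KY} or adds a rounding step.

Guigues \cite{G20} proposed to normalize rows and columns at once:
\begin{equation}\label{eq:cross}
X_{ij}\ \longleftarrow\ \frac{X_{ij}}{\sum_k X_{ik}+\sum_k X_{kj}-X_{ij}} .
\end{equation}
He found numerically that this \emph{cross normalization} converges to a permutation by itself, and he proved that permutations are locally attractive. The observation led him to \emph{graph normalization}, which divides the weight of each node by the total weight of its closed neighborhood. We prove that the observation is correct.

\begin{theorem}\label{th:matrix}
For every $n$ there is an open set of positive $n\times n$ matrices, of full Lebesgue measure, from which the iterates $X^t$ of \eqref{eq:cross} converge to a permutation matrix. The error is $O(2^{-t})$, with a constant depending on $X^0$.
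\end{theorem}

Some exceptions are unavoidable, since equal rows stay equal. We deduce Theorem \ref{th:matrix} from the following result, in which $v=\one$ gives the original graph normalization and a general $v$ gives the weighted version of \cite{G26} without regularization.

\begin{theorem}\label{th:main}
Let $A$ be the adjacency matrix of a finite simple graph, let $B=A+I$ and let $v$ be a positive vector. For $x^0$ in an open subset of full measure of the positive orthant, the iteration
\[
x_i^{t+1}=\frac{v_i\,x_i^t}{(Bx^t)_i}
\]
converges geometrically to a point $x^*$ such that:
\begin{enumerate}
\item every connected component of the support of $x^*$ is a clique;
\item $(Bx^*)_i=v_i$ on the support, and $(Bx^*)_j>v_j$ at every other node.
\end{enumerate}
\end{theorem}

The closest earlier results replace $B$ by $I+\gamma A$ with $\gamma>1$, in the spirit of Bomze's regularization \cite{Bo} of the Motzkin--Straus program \cite{MS}. Guigues \cite{G26} obtains convergence to a fixed point for every $\gamma>0$, and shows that fractional fixed points are unstable for $\gamma>1$. Mooij and Kryven \cite{MK} show that for $\gamma>1$ the associated Lotka--Volterra flow almost always reaches a maximal independent set. Cross normalization has the critical value $\gamma=1$. At that value some graphs do have fractional attractors \cite{G26}.

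General theorems on saddle avoidance \cite{Lee,PPW} discard the fixed points which have an eigenvalue outside the unit circle. This argument gives the first conclusion of Theorem \ref{th:main}. Results on convergence to pure equilibria in games \cite{KPT,MPP} deal with the remaining fixed points by assuming generic payoffs. We cannot do so, because $B$ is a fixed binary matrix. The strict inequality in the second conclusion is therefore the main point. Theorem \ref{th:matrix} depends on it: with a weak inequality there are fractional solutions for every $n\ge3$.

Our proof borrows four ideas. The energy decrease comes from the majorization of Lee and Seung \cite{LS}, applied to this map in \cite{G26}. The convergence rate is the analogue of a theorem of Lyubich, Maistrovskii and Ol'khovskii on the selection equation \cite{LMO}. We measure volumes in logarithmic coordinates, as is done for game dynamics \cite{EA,CP}. Finally, we show that the points which linger near a saddle form a thin set by comparing two orbits, as in \cite{Jin}.

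\subsection{Outline of the paper}
Section \ref{s:def} fixes notations and Section \ref{s:basic} gives a convergence rate valid for every orbit. Section \ref{s:general} presents the difficulty on a matrix of order $3$ and proves Theorem \ref{th:main} from two local statements. Sections \ref{s:mwis} and \ref{s:ap} apply it to MWIS and to the assignment problem. Section \ref{s:disc} discusses the limits of the results. The longer proofs are in the appendix.

\section{Definitions and notations}\label{s:def}

We fix a simple graph on a finite set $V$, its matrix $B=A+I$, and a \emph{bias} $v\in(0,\infty)^V$. Square roots, logarithms, and the operations $\odot$ and $\oslash$ act componentwise. We write
\[
\N(x)=v\odot x\oslash Bx,\qquad g(x)=Bx-v,\qquad E(x)=\tfrac12x^\top Bx-v^\top x
\]
for the normalization map, the \emph{slack} and the \emph{energy}. Thus $g=\nabla E$. An orbit is a sequence $x^t=\N^t(x^0)$ with $x^0>0$. A set is \emph{null} if its Lebesgue measure is zero.

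\begin{definition}
An \textbf{equilibrium} is a vector $x\ge0$ with $g(x)\ge0$ and $x_ig_i(x)=0$ for all $i$. Its \textbf{clusters} are the connected components of its support. A node $j$ is \textbf{tight} if $x_j=g_j(x)=0$. An equilibrium is \textbf{complete} if its clusters are cliques. It is \textbf{strict} if it is complete and has no tight node.
\end{definition}

Theorem \ref{th:main} says that the limit is almost always a strict equilibrium. On a cluster $K_r$ of a complete equilibrium, the equations $g_i=0$ force $v_i$ to be a constant $v_r$, equal to the total weight of the cluster.

\section{Basic properties of graph normalization}\label{s:basic}

The energy decrease and the convergence below appear in \cite{G26}. We give a proof because we need the rates.

\begin{proposition}\label{pr:rate}
We have $E(\N(x))\le E(x)$ for all $x>0$. Every orbit converges to an equilibrium $x^*$, and there is a constant $C$, depending on the orbit, such that
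\[
\bigl|\sqrt{x^s}-\sqrt{x^t}\bigr|\le C\min\Bigl\{\frac{\sqrt{s-t}}{t},\frac1{\sqrt t}\Bigr\}\qquad(s\ge t\ge1).
\]
In particular $x^t-x^*=O(t^{-1/2})$, and $x^t_j=O(1/t)$ whenever $x_j^*=0$.
\end{proposition}

Since $\N(\lambda x)=\N(x)$, the image of $\N$ is itself null. Null sets therefore cannot be pulled back in general, but null cones can.

\begin{proposition}\label{pr:cone}
If the graph is connected, the preimage under $\N$ of a null cone of the positive orthant is a null cone.
\end{proposition}

\begin{proof}
A cone has the same preimage under $\N$ and under $x\mapsto|x|_1\N(x)$. In logarithmic coordinates the latter map has derivative $I-P+\one q^\top$, where $P_{ij}=B_{ij}x_j/(Bx)_i$ is an irreducible stochastic matrix and $q=x/|x|_1$. Let $k$ be in the kernel. Multiplying on the left by the stationary distribution of $P$ gives $q^\top k=0$. Then $Pk=k$, so $k$ is constant and hence zero. The map is a local diffeomorphism, which proves the claim.
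\end{proof}

\section{General graphs}\label{s:general}

\subsection{A matrix of order $3$}
Consider cross normalization near $X^\circ$, and the invariant family of matrices $X$, where
\[
X^\circ=\begin{pmatrix}\frac12&\frac12&0\\0&0&\frac12\\0&0&\frac12\end{pmatrix},\qquad
X=a\begin{pmatrix}1&1&\sigma\rho\\ \rho&\rho&1\\ \rho&\rho&1\end{pmatrix}.
\]
The matrix $X^\circ$ is a complete equilibrium with two clusters. Its four lower left positions are tight. The derivative at $X^\circ$ has only the eigenvalues $0$, $\frac12$ and $1$, so it shows no instability. On the family, one step gives
\[
a'=\frac1{2+2\rho+\sigma\rho},\qquad
\sigma'=\sigma\,\frac{2+3\rho}{4+\sigma\rho},\qquad
\frac1{\rho'}=\frac1\rho+\frac{1-\sigma}{2+2\rho+\sigma\rho}.
\]
If $0<\rho\le\frac12$ and $0<\sigma<1$, then $\sigma$ tends to zero geometrically and $\rho\sim2/t$. So there are positive matrices which converge to $X^\circ$. We must show that they form a null set.

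\subsection{Fixed points}

\subsubsection{Stability}
The strict equilibria attract their neighborhoods.

\begin{proposition}\label{pr:stable}
Every orbit starting close enough to a strict equilibrium converges geometrically to a strict equilibrium with the same support.
\end{proposition}

In contrast, the slow convergence of the example occurs whenever a complete limit has a tight node.

\begin{proposition}\label{pr:slow}
If an orbit converges to a complete equilibrium, there is a constant $C$ such that $t^{-C}\le x_j^t\le C/t$ for all tight nodes $j$ and all large $t$.
\end{proposition}

\subsubsection{Basins of attraction}
Equilibria often come in continuous families, so we need a statement which is uniform along a family.

\begin{proposition}\label{pr:null}
Every non-strict equilibrium $x^\circ$ has an open neighborhood $W$ with the following property. Let $\Sigma$ be the set of positive points whose whole orbit lies in $W$ and converges to an equilibrium with the same support and tight nodes as $x^\circ$. Then $\Sigma$ is null.
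\end{proposition}

When $x^\circ$ is not complete, it has an unstable eigenvalue. When it is complete, we distinguish two kinds of tight nodes. A tight node is \emph{rigid} if, for each cluster, it is adjacent to all or none of the nodes of that cluster. Otherwise it is \emph{loose}. After removing the contracting directions, the proof has three steps.
\begin{enumerate}
\item A loose node of weight about $1/t$ creates an instability of rate about $t^{-1/2}$ along the orbit. This outweighs the loss of volume up to time $t$, which is only polynomial. So the weights of loose nodes are almost always summable.
\item When these weights are summable, volume shrinks by at most a constant factor. A loose node would confine the orbit to slabs whose volume tends to zero.
\item If all tight nodes are rigid, their weights multiplied by $t$ follow a second gradient system, in the time $\log t$. All its nonzero rest points are unstable.
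\end{enumerate}

\begin{proof}[Proof of Theorem \ref{th:main}]
Connected components evolve independently, so we may assume that the graph is connected. For each support and set of tight nodes, cover the corresponding non-strict equilibria by countably many of their neighborhoods $W$. An orbit with a non-strict limit eventually enters one of the associated sets $\Sigma$.

If $x\in\Sigma$, then $\lambda x\in\Sigma$ for $\lambda$ near $1$. The cone generated by $\Sigma$ is therefore the union of its positive rational multiples, and is null. By Proposition \ref{pr:cone} its iterated preimages are null. Hence almost every orbit has a strict limit. Proposition \ref{pr:stable} gives openness and the geometric rate.
\end{proof}

Combining the theorem with Proposition \ref{pr:stable} describes the possible outcomes.

\begin{corollary}
A set of nodes is the support of the limit for a set of starts of positive measure if and only if it is the support of a strict equilibrium. In particular, for $v=\one$:
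\begin{enumerate}
\item the limit is almost always binary if and only if every strict equilibrium is binary;
\item a maximal independent set has a basin of positive measure if and only if every node outside it has at least two neighbors in it.
\end{enumerate}
\end{corollary}

The sufficiency in the second item is proved in \cite{G20}. The necessity concerns the sets of density one in the terminology of that paper, for which the spectral radius is exactly one.

\section{Approximation of the maximum weight independent set problem}\label{s:mwis}

Let $w>0$ be the weights of a MWIS instance. Choosing one node in each cluster of the limit gives an independent set $J$. If $v$ is a positive power of $w$ and the limit is complete, the weight $w(J)$ does not depend on the choices. The following bounds use only the first conclusion of Theorem \ref{th:main}, and allow ties among the weights.

\begin{corollary}
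For almost every $x^0>0$:
\begin{enumerate}
\item If $v=w$, then $w(J)$ is at least $1/\kappa$ of the optimum, where $\kappa$ is the largest size of an independent set in a closed neighborhood. For the assignment problem $\kappa\le2$.
\item If $v=\sqrt w$, then $w(J)\ge(v^\top x^0)^2/\bigl((x^0)^\top Bx^0\bigr)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $w(J)=|x^*|_1$, and any independent set $J'$ satisfies
\[
w(J')\le\sum_{j\in J'}(Bx^*)_j\le\kappa|x^*|_1 .
\]
In the second case $w(J)=-2E(x^*)$. By scale invariance $E(x^*)\le E(\lambda x^0)$ for all $\lambda>0$, and we minimize over $\lambda$.
\end{proof}

Let $\bar d=\sum_i(Aw)_i/w(V)$ be the average weighted degree. For $v=\sqrt w$ we have $v^\top Bv\le(\bar d+1)w(V)$. As $x^0$ tends to $v$, the second bound therefore tends to at least $w(V)/(\bar d+1)$. This is the average degree guarantee of the greedy algorithm of Kako et al.\ \cite{Kako}.

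\section{The assignment problem}\label{s:ap}

A \emph{pattern} is a set of allowed positions in a matrix. We consider the matrices which are positive on the pattern and zero elsewhere. On them, \eqref{eq:cross} is graph normalization with $v=\one$ on the conflict graph of the pattern. The next theorem contains Theorem \ref{th:matrix}, whose case $n=1$ is trivial.

\begin{theorem}\label{th:pattern}
Each of the following holds on an open set of full measure.
\begin{enumerate}
\item For an $n\times n$ pattern, $n\ge2$, with at most one forbidden position in each row and each column, the iterates converge to a permutation matrix with error $O(2^{-t})$.
\item For positive $n\times n'$ matrices with $n<n'$, the iterates converge geometrically to a row stochastic matrix with exactly one nonzero entry in each column.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{th:main} it suffices to identify the strict equilibria. Let $r_i$ and $c_j$ be the row and column sums of one of them. A clique of positions lies in a single row or a single column. Each cluster has weight $1$, and different clusters share no row or column. Hence $r_i\le1$ and $c_j\le1$. Strictness says that
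\begin{equation}\label{eq:strict}
r_i+c_j>1\quad\text{at every allowed position outside the support.}
\end{equation}
Every row and column has an allowed position, so none of them has sum zero.

Call a cluster with at least two elements \emph{horizontal} if it lies in a row, and \emph{vertical} if it lies in a column. Suppose both kinds occur. Take two columns $j,j'$ of a horizontal cluster and two rows $i,i'$ of a vertical one. Then
\[
r_i+r_{i'}+c_j+c_{j'}\le2 .
\]
The block $\{i,i'\}\times\{j,j'\}$ is outside the support. One of its two diagonals is entirely allowed, because forbidden positions never share a row or column. Adding \eqref{eq:strict} along that diagonal contradicts the last inequality.

So at most one kind occurs. As the clusters cover all rows and columns,
\[
\#\text{columns}-\#\text{rows}=\sum_{K\text{ horizontal}}(|K|-1)-\sum_{K\text{ vertical}}(|K|-1).
\]
In the square case all clusters are therefore singletons. In the rectangular case none is vertical. This gives the stated limits.

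When the limit is a permutation, the denominators off the permutation tend to $2$ geometrically. These entries are thus $O(2^{-t})$, and by \eqref{eq:cross} the others are $1-O(2^{-t})$.
\end{proof}

\section{Additional remarks and discussion}\label{s:disc}

\subsection{Other patterns}
Theorem \ref{th:pattern} fails with two forbidden positions in a row. Marking them by dots, the matrix
\[
\begin{pmatrix}\frac12&\frac12&0\\0&0&\frac23\\ \cdot&\cdot&\frac13\end{pmatrix}
\]
is a strict equilibrium. It remains strict when bordered by an identity block with all new positions allowed. For each $n\ge3$, an open set of matrices with this pattern therefore has a fractional limit.

Bipartiteness matters too. For matchings in $K_6$, two disjoint triangles with weight $\frac13$ on each edge form a strict equilibrium of the line graph.

\subsection{Optimality and exceptional matrices}
Consider
\[
X_\delta=\begin{pmatrix}1&3\varepsilon\\2\varepsilon&\delta\end{pmatrix},\qquad 0\le\delta\le\varepsilon,
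\]
with $\varepsilon>0$ small. For $\delta=\varepsilon$ the second iterate is within $O(\varepsilon)$ of the identity, which is thus the limit.

For $\delta=0$ the graph is a path on three nodes. The ratios of the end weights to the middle weight increase, and no equilibrium has full support. So the limit is the antidiagonal permutation. By continuity and Proposition \ref{pr:stable}, the same holds for small $\delta>0$. This permutation has weight only $5\varepsilon$, so unbiased cross normalization has no worst-case approximation ratio.

The two basins are open and disjoint. Hence some $X_\delta$ with $0<\delta<\varepsilon$ belongs to neither, although its entries are positive and distinct. The genericity in Theorem \ref{th:matrix} cannot be replaced by distinctness of the entries.

\section{Conclusion}
Without activation or regularization, graph normalization almost always converges geometrically to a strict equilibrium. For positive square matrices the strict equilibria are exactly the permutations, which proves the observation that motivated \cite{G20}. We have not bounded the time spent before the geometric regime begins. That question, and the quality of the permutation on random matrices, remain open.

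\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{pr:rate}}
For $x>0$ put $b=Bx$, $g=b-v$ and $D=\sum_ix_ig_i^2/b_i$. The step is $d=\N(x)-x=-x\odot g\oslash b$. From $2d_id_j\le d_i^2x_j/x_i+d_j^2x_i/x_j$ we get $d^\top Bd\le\sum_ib_id_i^2/x_i=D$. Also $g^\top d=-D$ and $(\sqrt{v_i}-\sqrt{b_i})^2\le g_i^2/v_i$. Therefore
\begin{equation}\label{eq:descent}
E(\N(x))\le E(x)-\tfrac12D,\qquad \bigl|\sqrt{\N(x)}-\sqrt x\bigr|^2\le D/\min_iv_i .
\end{equation}
Write $D_t$ for the value of $D$ at $x^t$. For $t\ge1$ we have $x^t\le v$. Hence $E(x^t)$ decreases to a finite limit $E_\infty$, and $\sum_ix_i^tg_i(x^t)^2=O(D_t)\to0$. Every accumulation point $x^*$ thus satisfies $x_i^*g_i(x^*)=0$ for all $i$, and $E(x^*)=E_\infty$.

We claim that for $x>0$ near such a point,
\begin{equation}\label{eq:loj}
|E(x)-E(x^*)|\le C\varepsilon^2,\qquad\text{where }\varepsilon^3=\sum_ix_ig_i^2 .
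\end{equation}
Let $J=\{i:x_i\le|g_i|\}$. Then $x_i\le\varepsilon$ on $J$ and $|g_i|\le\varepsilon$ off $J$. If $x$ is close to $x^*$, the affine space
\[
\mathcal A_J=\{y:\ y_i=0\text{ on }J,\ \ g_i(y)=0\text{ off }J\}
\]
contains $x^*$. The energy is constant on $\mathcal A_J$, because its gradient is orthogonal to $\mathcal A_J$ there. There are finitely many sets $J$, so the projection $\bar x$ of $x$ on $\mathcal A_J$ satisfies $|x-\bar x|=O(\varepsilon)$. Hence
\[
E(x)-E(\bar x)=g^\top(x-\bar x)+O(\varepsilon^2)=\sum_{i\in J}x_ig_i+O(\varepsilon^2).
\]
On $J$ we have $|x_ig_i|=\sqrt{x_i}\sqrt{x_ig_i^2}\le\varepsilon^2$. This proves \eqref{eq:loj}.

Let $e_t=E(x^t)-E_\infty$. By compactness of the set of accumulation points, \eqref{eq:loj} gives $e_t=O(D_t^{2/3})$. So $e_{t+1}\le e_t-c\,e_t^{3/2}$ for some $c>0$ and all large $t$. It follows that $e_t=O(t^{-2})$ and $\sum_{s\ge t}D_s=O(t^{-2})$.

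By \eqref{eq:descent} and Cauchy--Schwarz, $|\sqrt{x^s}-\sqrt{x^t}|\le C\sqrt{s-t}/t$. Summing over dyadic intervals gives the bound $O(t^{-1/2})$, and convergence. Finally, if $g_i(x^*)<0$, then $x_i^t$ would grow geometrically, which is impossible. \qed

\subsection{Coordinates near a complete equilibrium}
Fix a complete equilibrium with support $S$, clusters $K_r$ and set of tight nodes $T$. Let $U$ be the set of remaining nodes. Near the equilibrium we replace $x_S$ by
\[
m_r=\frac1{v_r}\sum_{i\in K_r}x_i,\qquad p_i=\frac{x_i}{m_r}\quad(i\in K_r).
\]
The vector $p$ lies in the affine space $\mathcal P$ defined by $\sum_{i\in K_r}p_i=v_r$ for all $r$. The direction space $L$ of $\mathcal P$ consists of the vectors with sum zero on each cluster. We give it the inner product
\[
\langle k,k'\rangle_p=\sum_{i\in S}v_ik_ik_i'/p_i .
\]
For $j\notin S$ define
\[
\beta_{jr}(p)=\frac1{v_r}\sum_{i\in K_r}B_{ji}p_i,\qquad
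\gamma_j(p)=\sum_{i\in S}B_{ji}p_i-v_j,
\]
and let $\ell_j(p)\in L$ have the components $p_i(B_{ji}-\beta_{jr})/v_r$ for $i\in K_r$. For $k\in L$ we have $\langle\ell_j,k\rangle_p=\sum_iB_{ji}k_i$. So $\ell_j$ is the gradient of the affine function $\gamma_j$. If $j$ is rigid, then $\gamma_j$ and $\ell_j$ vanish identically. If $j$ is loose, then $\gamma_j$ is not constant and $\ell_j\ne0$.

For $i\in K_r$, one step gives $x_i'=p_i\big/\bigl(1+\sum_{j\notin S}B_{ij}x_j/(v_rm_r)\bigr)$. Consequently
\begin{equation}\label{eq:mp}
\begin{aligned}
m_r'&=1-\frac1{v_rm_r}\sum_{j\notin S}\beta_{jr}x_j+O(|x_{V\setminus S}|^2),\\
p_i'&=p_i-\frac1{m_r}\sum_{j\notin S}(\ell_j)_i\,x_j+O(|x_{V\setminus S}|^2).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Proposition \ref{pr:stable}]
On a small closed neighborhood of a strict equilibrium we have $v_j/(Bx)_j\le\lambda<1$ for all $j\notin S$. While the orbit remains there, $|x^t_{V\setminus S}|\le\lambda^t|x^0_{V\setminus S}|$. By \eqref{eq:mp}, both $|m^{t+1}-\one|$ and $|p^{t+1}-p^t|$ are $O(\lambda^t|x^0_{V\setminus S}|)$. An orbit which starts close enough therefore never leaves the neighborhood. It converges geometrically to a strict equilibrium with support $S$.
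\end{proof}

\subsection{Proof of Proposition \ref{pr:slow}}
We use a norm adapted to a family of hyperplanes. Related constructions serve to bound products of projections, see \cite{Me}. We write $P_F$ for the orthogonal projection on $F$.

\begin{lemma}\label{le:norm}
Let $(\ell_j)$ be finitely many vectors in a Euclidean space $L$. Let $F$ range over $L$ and all intersections of the spaces $\ell_j^\perp$, and put
\[
\nu(\theta)=\max_F\ (1+\varepsilon^{2\dim F})^{1/2}\,|P_F\theta| .
\]
For small $\varepsilon>0$ there is $c>0$ with the following property. If $F$ attains the maximum at $\theta\ne0$, then each $j$ satisfies $P_F\ell_j=0$ or $|\langle\ell_j,\theta\rangle|\ge c\,\nu(\theta)$.
\end{lemma}

\begin{proof}
Let $d=\dim F\ge1$ and $y=P_F\theta$. Comparing $F$ with $L$ gives $|\theta-y|\le\varepsilon^d|y|$. Suppose $P_F\ell_j\ne0$ and let $F'=F\cap\ell_j^\perp$, which has dimension $d-1$. Comparing $F$ with $F'$ gives, for $\varepsilon\le\frac12$,
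\[
|y-P_{F'}\theta|^2\ge\Bigl(1-\frac{1+\varepsilon^{2d}}{1+\varepsilon^{2d-2}}\Bigr)|y|^2\ge\tfrac14\varepsilon^{2d-2}|y|^2 .
\]
The vector $y-P_{F'}\theta$ is parallel to $P_F\ell_j$. Hence
\[
|\langle\ell_j,\theta\rangle|\ge\varepsilon^{d-1}\bigl(\tfrac12|P_F\ell_j|-\varepsilon|\ell_j|\bigr)|y| .
\]
There are finitely many pairs $(F,j)$, and $\nu(\theta)\le2|y|$. The lemma follows.
\end{proof}

Let an orbit converge to a complete equilibrium $x^*$. We evaluate $\ell_j$ and the inner product at $p^*=x^*_S$. By Proposition \ref{pr:rate}, $x_T^t=O(1/t)$ and $p^t-p^*=O(t^{-1/2})$. The weights on $U$ decay geometrically. By \eqref{eq:mp}, $m^t-\one=O(1/t)$, so $g_i(x^t)=O(1/t)$ on $S$. For $k\in L$ it follows that
\begin{align*}
\sum_{i\in S}v_ik_i\log\frac{p_i^{t+1}}{p_i^t}
&=-\sum_{i\in S}k_ig_i(x^t)+O(t^{-2})\\
&=-\sum_{j\in T}x_j^t\langle\ell_j,k\rangle+O(t^{-2}).
\end{align*}
Sum this from $t$ to infinity and expand the logarithm at $p^*$. We find that the series $\phi^t=\sum_{s\ge t}\sum_{j\in T}x_j^s\ell_j$ converges and that
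\[
p^t-p^*=\phi^t+O(1/t).
\]
For $j\in T$ we thus have $g_j(x^t)=\langle\ell_j,\phi^t\rangle+O(1/t)$ and $g_j(x^t)^2=O(1/t)$. With $\theta^t=\sum_{s=1}^t\phi^s$, this yields
\begin{gather}
v_j\log x_j^t=-\langle\ell_j,\theta^t\rangle+O(\log t),\label{eq:logx}\\
\theta^{t+1}-2\theta^t+\theta^{t-1}=-\sum_{j\in T}x_j^t\ell_j .\label{eq:newton}
\end{gather}
It remains to prove that $\theta^t=O(\log t)$.

Since $x_j^t\le v_j$, equation \eqref{eq:logx} provides $C_1$ such that, for $t\ge2$,
\[
|\langle\ell_j,\theta^t\rangle|\ge C_1\log t\quad\Longrightarrow\quad x_j^t\le t^{-3}.
\]
Apply Lemma \ref{le:norm} to $(\ell_j)_{j\in T}$. Suppose $\nu(\theta^t)\ge(C_1/c)\log t$, and let $F$ attain the maximum at $\theta^t$. Every term of \eqref{eq:newton} is then either annihilated by $P_F$ or $O(t^{-3})$. By the triangle inequality,
\[
\nu(\theta^{t+1})+\nu(\theta^{t-1})\ge2\nu(\theta^t)-O(t^{-3}).
\]

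Put $\psi_t=\nu(\theta^t)-C_2\log t$ with $C_2\ge\max(1,C_1/c)$. The second difference of $-\log t$ is at least $t^{-2}$. So there is $t_1\ge2$, independent of $C_2$, such that
\[
t\ge t_1\text{ and }\psi_t>0\quad\Longrightarrow\quad\psi_{t+1}-\psi_t\ge\psi_t-\psi_{t-1}.
\]
Choose $C_2$ so large that $\psi_{t_1}\le0$. If $\psi$ became positive later, its increments would be positive and nondecreasing from then on. But they tend to zero, because $\phi^t\to0$. Hence $\psi_t\le0$ for all $t\ge t_1$. \qed

\subsection{Proof of Proposition \ref{pr:null}}
We use the following standard cone estimate three times.

\begin{lemma}\label{le:cone}
Give $E_+\oplus E_-$ the norm $\max(|\delta_+|,|\delta_-|)$. Let $a_s\ge1$ and $\varepsilon_s>0$. Let $M_s$ be linear maps preserving both summands, with
\[
|M_s\delta|\ge(a_s+3\varepsilon_s)|\delta|\ \text{ on }E_+,\qquad|M_s\delta|\le a_s|\delta|\ \text{ on }E_- .
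\]
If $\delta^0\in E_+$ and $|\delta^{s+1}-M_s\delta^s|\le\varepsilon_s|\delta^s|$ for $s<l$, then $|\delta^l|\ge|\delta^0|\prod_{s<l}(1+2\varepsilon_s)$.
\end{lemma}

\begin{proof}
If $|\delta^s_-|\le|\delta^s_+|$, then $|\delta_+^{s+1}|\ge(a_s+2\varepsilon_s)|\delta_+^s|$ and $|\delta_-^{s+1}|\le(a_s+\varepsilon_s)|\delta^s_+|$. The claim follows by induction.
\end{proof}

\subsubsection{Equilibria which are not complete}
Suppose a cluster of $x^\circ$ is not a clique. It contains an induced path on three nodes, on which the vector $(1,-1,1)$ shows that $B_{SS}$ has a negative eigenvalue. The derivative $D\N(x^\circ)$ is block triangular, with block $I-\diag(x_S^\circ\oslash v_S)B_{SS}$ on the support. It therefore has an eigenvalue larger than $1$.

Let $E_+$ be the sum of its generalized eigenspaces of modulus larger than $1$, and $E_-$ the sum of the others. For suitable norms and a small ball $W$, Lemma \ref{le:cone} applies with constant data to the difference of two orbits which stay in $W$. This difference is bounded. So $\Sigma$ meets each translate of $E_+$ at most once, and it is null by Fubini's theorem.

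From now on $x^\circ$ is complete and $T\ne\emptyset$.

\subsubsection{Removing the contracting directions}
We use the center manifold theorem in the following form \cite[Theorem 2.1]{MM}. Let a smooth map, not necessarily invertible, have a fixed point at which its derivative has spectral radius $1$. For every finite $k$ there is a locally invariant $C^k$ manifold through this point, tangent to the sum of the generalized eigenspaces of modulus $1$. It attracts every orbit that stays close enough to the point. In particular it contains all nearby fixed points.

The map $\N$ is analytic on a full neighborhood of $x^\circ$, since $Bx^\circ\ge v$. Write $\xi=x_T$ and $c=(p,\xi)$, and let $c^\circ$ be the value of $c$ at $x^\circ$. By \eqref{eq:mp}, the derivative at $x^\circ$ is triangular. Its diagonal entries are $1$ for $c$, $0$ for $m$, and $v_j/(Bx^\circ)_j<1$ for $j\in U$.

Apply the theorem in the invariant subspace $x_U=0$. We obtain a locally invariant $C^5$ graph $m=\mu(p,\xi)$. The points with $\xi=0$ and $m=\one$ are fixed, so $\mu(p,0)=\one$. Invariance, \eqref{eq:mp} and the relation $\xi_l'=\xi_l/(1+\gamma_l/v_l)+O(|\xi|^2)$ then give
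\[
\mu_r=1-\frac1{v_r}\sum_{l\in T}\Bigl(1+\frac{\gamma_l}{v_l}\Bigr)\beta_{lr}\xi_l+O(|\xi|^2).
\]
On the graph, normalization is therefore a map $f(p,\xi)=(p',\xi')$ with
\begin{equation}\label{eq:f}
\begin{gathered}
p'=p-\sum_{j\in T}\xi_j\ell_j(p)+O(|\xi|^2),\qquad \xi_j'=\frac{\xi_j}{1+G_j/v_j},\\
G_j=\gamma_j(p)+\sum_{l\in T}Q_{jl}(p)\xi_l+O(|\xi|^2),\\
Q_{jl}=B_{jl}-\Bigl(1+\frac{\gamma_l}{v_l}\Bigr)\sum_r\beta_{jr}\beta_{lr}.
\end{gathered}
\end{equation}
The remainders are $C^5$. Their derivatives in $p$ are $O(|\xi|^2)$, and those in $\xi$ are $O(|\xi|)$. A rigid node has all its $\beta_{jr}$ in $\{0,1\}$, with at least one equal to $1$. Hence
\begin{equation}\label{eq:rigid}
\text{on the rigid nodes, $Q$ is constant and symmetric, and $Q_{jj}\le0$.}
\end{equation}

Put $\omega=(m-\mu(c),x_U)$. In the coordinates $(c,\omega)$, normalization reads
\[
c'=f(c)+R(c,\omega),\qquad\omega'=R'(c,\omega),\qquad R(c,0)=0,\quad R'(c,0)=0 .
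\]
In a suitable norm, $R'$ is locally $\lambda$-Lipschitz in $\omega$, with $0<\lambda<1$. Choose $\varepsilon>0$ and $\lambda_1$ with $\lambda(1+2\varepsilon)<\lambda_1<(1+\varepsilon)^{-2}$.

The spectrum of $Df(c^\circ)$ is $\{1\}$. Using an adapted norm and a cutoff, we extend $f$ from a neighborhood of $c^\circ$ to a diffeomorphism of $\mathcal P\times\R^T$ such that $f$ and $f^{-1}$ are $(1+\varepsilon)$-Lipschitz with bounded second derivatives. Let $\mathcal O$ be a small open ball around $c^\circ$ on which \eqref{eq:f} still holds.

Call an orbit $c^t$ of $f$ \emph{slow} if there is an integer $C$ such that, for all $s\ge t\ge C$ and $j\in T$,
\begin{equation}\label{eq:slow}
\begin{gathered}
c^t\in\mathcal O,\qquad t^{-C}\le\xi_j^t\le C/t,\qquad|\gamma_j(p^t)|\le Ct^{-1/2},\\
|p^s-p^t|+\bigl|\sqrt{\xi^s}-\sqrt{\xi^t}\bigr|\le C\sqrt{s-t}/t .
\end{gathered}
\end{equation}

\begin{lemma}\label{le:slow}
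If $\mathcal O$ is small enough, the starting points of slow orbits form a null set.
\end{lemma}

We first deduce the proposition. Let $W=\{|c-c^\circ|<\rho,\ |\omega|<\rho\}$ with $\rho$ small. The constants below do not depend on $\rho$. For an orbit $(c^t,\omega^t)$ starting in $\Sigma$ we have $|\omega^t|\le\rho\lambda^t$. Define
\[
\pi=\lim_{t\to\infty}f^{-t}(c^t)=c^0+\sum_{t\ge0}\Phi_t(c^t,\omega^t),
\]
where $\Phi_t(c,\omega)=f^{-t-1}\bigl(f(c)+R(c,\omega)\bigr)-f^{-t}(c)$. The Lipschitz bound on $f^{-1}$ shows that the limit exists and that $|f^t(\pi)-c^t|=O(\lambda^t)$. By Propositions \ref{pr:rate} and \ref{pr:slow}, the orbit of $\pi$ under $f$ is slow.

Take two points of $\Sigma$ with the same $\omega^0$, and denote differences between their orbits by $\delta$. Since $R$ and $R'$ vanish at $\omega=0$,
\begin{align*}
|\delta\omega^{t+1}|&\le\lambda|\delta\omega^t|+O(\rho\lambda^t)|\delta c^t|,\\
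|\delta c^{t+1}|&\le(1+\varepsilon+O(\rho))|\delta c^t|+O(|\delta\omega^t|).
\end{align*}
For small $\rho$, induction gives $|\delta c^t|\le(1+2\varepsilon)^t|\delta c^0|$ and $|\delta\omega^t|=O(\rho\lambda_1^t)|\delta c^0|$. The function $\Phi_t$ vanishes at $\omega=0$, and its first two derivatives are $O((1+\varepsilon)^{2t})$. Therefore
\[
|\delta\pi-\delta c^0|\le\sum_tO\bigl((1+\varepsilon)^{2t}\bigr)\bigl(\rho\lambda^t|\delta c^t|+|\delta\omega^t|\bigr)=O(\rho)|\delta c^0| .
\]
For small $\rho$ we get $|\delta c^0|\le2|\delta\pi|$. Each slice of $\Sigma$ with fixed $\omega^0$ is thus a Lipschitz image of a subset of the null set of Lemma \ref{le:slow}. By Fubini's theorem $\Sigma$ is null.

\subsubsection{Proof of Lemma \ref{le:slow}}
Fix the integer $C$ in \eqref{eq:slow}, and let $\Omega$ be the set of positions at time $C$ of the corresponding orbits. It suffices to show that $\Omega$ is null. For $\Omega'\subset\Omega$, write $\Omega'(t)$ for the set of positions at time $t$. All the sets used below are Borel. Let $d=\dim L+|T|$. Implied constants may depend on $C$.

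We measure volume in the coordinates $(p,u)$, where $u=\log\xi$. Since $\partial/\partial u_l=\xi_l\,\partial/\partial\xi_l$, the Jacobian determinant $\mathcal J$ of $f$ in these coordinates is a $C^2$ function of $(p,\xi)$. It equals $1$ at $\xi=0$, so we may assume $\mathcal J\ge\frac12$ on $\mathcal O$. If the loose components of $\xi$ vanish, \eqref{eq:f} gives
\[
\mathcal J=1-\sum_{j\text{ rigid}}Q_{jj}\xi_j/v_j+O(|\xi|^2).
\]
By \eqref{eq:rigid} we conclude that, for $\xi>0$,
\begin{equation}\label{eq:jac}
\mathcal J\ge1-O\Bigl(|\xi|^2+\sum_{j\text{ loose}}\xi_j\Bigr).
\end{equation}
As $f$ is injective and $\xi^t=O(1/t)$, it follows that
\begin{equation}\label{eq:poly}
\vol\Omega'\le t^{O(1)}\vol\Omega'(t).
\end{equation}

\paragraph{Step 1: loose weights are almost always summable.}
Fix a loose node $j$. Let $\Omega_t\subset\Omega$ be defined by $\xi_j^t\ge t^{-1.02}$. We show that $\sum_t\vol\Omega_t<\infty$.

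Use the coordinates $(p,z)$ with $z=\sqrt\xi$, in which $z_l'=z_l(1+G_l/v_l)^{-1/2}$. At a point where $z$ and all the $\gamma_l$, $l\in T$, are $O(t^{-1/2})$, equation \eqref{eq:f} gives $Df=I+H+O(1/t)$, where
\[
H(k,\zeta)=\Bigl(-2\sum_{l\in T}z_l\zeta_l\ell_l,\ \ \Bigl(-\frac{z_l\langle\ell_l,k\rangle_p+\gamma_l\zeta_l}{2v_l}\Bigr)_{l\in T}\Bigr).
\]
The operator $H$ has norm $O(t^{-1/2})$. It is self-adjoint for the squared norm $\langle k,k\rangle_p+4\sum_lv_l\zeta_l^2$, which is uniformly equivalent to the standard one. Its quadratic form is
\[
-4\sum_lz_l\zeta_l\langle\ell_l,k\rangle_p-2\sum_l\gamma_l\zeta_l^2 .
\]

At a point of $\Omega_t(t)$ we have $z_j\ge t^{-0.51}$, and $|\ell_j|$ is bounded below. Take $k=-\ell_j/|\ell_j|$, and let $\zeta$ be a small constant multiple of $t^{-0.01}e_j$. The quadratic form shows that $H$ has an eigenvalue at least $\alpha=c_1t^{-0.52}$, for a constant $c_1>0$. There are only $d-1$ other eigenvalues, so $[0,\alpha]$ contains an open interval of length $\alpha/d$ with no eigenvalue. Split the space orthogonally at this gap into $E_+\ne0$ and $E_-$.

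Cover $\Omega_t(t)$ by $t^{O(1)}$ balls of radius $t^{-0.7}$ centered at points of this set. By \eqref{eq:slow}, an orbit from $\Omega_t$ which is in one of these balls at time $t$ stays within $O(t^{-0.7})$ of its center for the next $\lfloor t^{0.6}\rfloor$ steps. On this larger ball $Df=I+H+O(t^{-0.7})$, with $H$ evaluated at the center.

For large $t$, Lemma \ref{le:cone} therefore applies to the difference of two such orbits, with $M_s=I+H$ and $\varepsilon_s=\alpha/(3d)$. Within each ball, the sections of $\Omega_t(t)$ parallel to $E_+$ must have diameter at most $\exp(-c_2t^{0.08})$, for some $c_2>0$. Returning from $z$ to $u$ multiplies volumes by at most $t^{O(1)}$, because $\xi_l^t\ge t^{-C}$. By Fubini's theorem and \eqref{eq:poly},
\[
\vol\Omega_t\le t^{O(1)}\exp(-c_2t^{0.08}).
\]

By the Borel--Cantelli lemma, almost every orbit from $\Omega$ satisfies $\xi_j^t<t^{-1.02}$ for all loose $j$ and all large $t$. By \eqref{eq:jac}, the products of the Jacobians along such an orbit are bounded below. After discarding a null set and splitting $\Omega$ into countably many parts, we may thus replace \eqref{eq:poly} by
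\begin{equation}\label{eq:const}
\vol\Omega'\le C'\vol\Omega'(t)\qquad\text{for all }\Omega'\subset\Omega\text{ and }t\ge C.
\end{equation}

\paragraph{Step 2: there is a loose node.}
Let $j$ be loose. On $\Omega(t)$ we have $|u|=O(\log t)$ and $|\gamma_j(p)|\le Ct^{-1/2}$. Here $p$ is bounded and $\gamma_j$ is a nonconstant affine function on $\mathcal P$. Hence $\vol\Omega(t)=O(t^{-1/2}(\log t)^{|T|})$, which tends to zero. By \eqref{eq:const}, $\Omega$ is null.

\paragraph{Step 3: all tight nodes are rigid.}
Now all $\gamma_j$ and $\ell_j$ vanish, and $Q$ is constant and symmetric. By \eqref{eq:f}, $1/|\xi^{t+1}|_1\le1/|\xi^t|_1+O(1)$. Along each orbit, $y^t=t\xi^t$ is therefore bounded, with norm bounded away from zero. It satisfies
\[
y_j^{t+1}-y_j^t=\frac{y_j^t\,(v_j-(Qy^t)_j)}{v_jt}+O(t^{-2}).
\]
Put $\Gamma(y)=\sum_jy_j(v_j-(Qy)_j)^2/v_j$. The bounded quantity $\frac12y^\top Qy-v_T^\top y$ changes by $-\Gamma(y^t)/t+O(t^{-2})$ at step $t$. Hence $\sum_t\Gamma(y^t)/t<\infty$.

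Let $t_k=\lceil\exp(k^{3/2})\rceil$ and $I_k=[t_k,t_{k+1})$, so that $\sum_{t\in I_k}1/t\sim\frac32\sqrt k$. For infinitely many $k$ we have $\sum_{t\in I_k}\Gamma(y^t)/t\le1/k$. Along these $k$, the minimum of $\Gamma(y^t)$ on $I_k$ tends to zero. By Cauchy--Schwarz, so does the total variation of $y^t$ on $I_k$. Each orbit thus has a point $\hat y$ of
\[
Y=\{y\ge0:\ y\ne0,\ \Gamma(y)=0\}
\]
such that $y^t\to\hat y$ uniformly on $I_k$, along a subsequence of indices $k$.

Fix $\hat y\in Y$ and put $\Lambda=\diag(\hat y\oslash v_T)$. The symmetric matrix $\Lambda^{1/2}Q\Lambda^{1/2}$ has a positive eigenvalue, since $\hat y^\top Q\hat y=v_T^\top\hat y>0$. Its trace is nonpositive by \eqref{eq:rigid}, so it also has a negative eigenvalue. Consequently the operator
\[
\hat H=0\oplus\bigl(-\diag(v_T)^{-1}Q\diag(\hat y)\bigr)\quad\text{on }L\times\R^T
\]
has real spectrum and a positive eigenvalue.

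Let $E_+$ be the sum of its generalized eigenspaces for positive eigenvalues, and $E_-$ the sum of the others. There are inner products on these spaces and $\eta>0$ such that $\langle\hat H\delta,\delta\rangle\ge5\eta|\delta|^2$ on $E_+$ and $\langle\hat H\delta,\delta\rangle\le\eta|\delta|^2$ on $E_-$. In the coordinates $(p,u)$, at a point with $\xi=y/t$ and $y$ bounded,
\[
Df=I+\hat H/t+O(|y-\hat y|/t)+O(t^{-2}).
\]
Choose a small open box $Z$ around $\hat y$, with sides parallel to the axes. The condition $t\xi\in Z$ is convex in $u$. For large $k$, Lemma \ref{le:cone} applies to the difference of two orbits which satisfy it throughout $I_k$, with
\[
M_t=I+\hat H/t,\qquad a_t=1+2\eta/t,\qquad\varepsilon_t=\eta/t .
\]

Let $\Omega_{Z,k}\subset\Omega$ correspond to these orbits. At times $t_k$ and $t_{k+1}$ their positions have diameter $O(k^{3/2})$. The sections of $\Omega_{Z,k}(t_k)$ parallel to $E_+$ therefore have diameter $O(k^{3/2}e^{-\eta\sqrt k})$. By \eqref{eq:const},
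\[
\vol\Omega_{Z,k}=O\bigl(k^{3d/2}e^{-\eta\sqrt k}\bigr),
\]
which is summable in $k$. Countably many boxes $Z$ cover $Y$. Every point of $\Omega$ belongs to $\Omega_{Z,k}$ for one of these boxes and infinitely many $k$. By the Borel--Cantelli lemma $\Omega$ is null. This proves Lemma \ref{le:slow} and Proposition \ref{pr:null}. \qed

\end{document}
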